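# Uniqueness of Data Repeatability Measures and the Limit of Fingerprinting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeatability measures are used to choose among data processing pipelines, in the hope that the more repeatable pipeline is better for any later task. A measure can justify this use only if processing never increases it. We show that this requirement leaves essentially one choice. Consider a test-retest measure that is either stable under pooling of cohorts or a function of within- and between-subject distances. If processing never increases it, then it is monotone in a single number $K$, one plus the chi-square information between a subject and a measurement. No continuity, linearity or distributional assumption is needed. In particular, the intraclass correlation coefficient (ICC) has exactly one such extension to arbitrary data, namely $1-1/K$. We then show that fingerprinting estimates this quantity. For every distribution and every norm on $\mathbb R^l$, the expected number of correctly identified subjects converges to $K$, and the number is asymptotically Poisson when $K$ is finite. Under the Gaussian ANOVA model the limit is $1/(1-\mathrm{ICC})$. We obtain a universally consistent estimator, a permutation test consistent against all alternatives, and a finite-sample lower confidence bound that is valid in any dimension.

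## 1 Introduction

A measurement is *repeatable* to the extent that replicates on the same subject agree. Repeatability can be assessed without a ground truth and before any outcome is collected. It is therefore a common criterion for selecting acquisition and preprocessing procedures, notably in functional magnetic resonance imaging (fMRI).

For univariate Gaussian data the accepted measure is the ICC. For other data there are many candidates, including the image ICC (I2C2) [1], the distance-based ICC [2], the rank ICC [3], fingerprinting [4], rank sums [5] and discriminability [6]. Wang, Bridgeford, Wang, Vogelstein and Caffo [7] defined population versions of several of these and compared them. They recommended discriminability, which is nonparametric, is a function of the ICC under the Gaussian ANOVA model, and has been linked to the Bayes error of downstream tasks. They found that the fingerprint index generally tends to zero as the sample grows, and reported no direct relationship between it and the ICC.

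Their comparison raises a basic question. Which measures extend the ICC and rank pipelines in agreement with downstream accuracy, whatever the task?

In this manuscript we answer that question for two broad classes of measures, each of which contains all the candidates above. There is exactly one such measure (Theorem 1), and it is none of the candidates. However, it is determined by the constant in the decay of the fingerprint index (Theorem 2). The *proportion* of correct matches depends on the sample size and the metric, while the *number* of correct matches has a limit law that depends on neither. In fMRI the dimension usually exceeds the sample size, so this limit may be out of reach. For that setting we give a confidence bound that holds for every sample size and every dissimilarity (Theorem 3).

## 2 Review of Existing Data Repeatability Measures

### 2.1 Intraclass Correlation Coefficients

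Suppose that $n$ subjects are each measured twice. The Gaussian MANOVA model is

$$x_{it}=\mu+\mu_i+e_{it},\qquad \mu_i\sim N_l(0,\Sigma_\mu),\quad e_{it}\sim N_l(0,\Sigma),\tag{1}$$

with independent terms and $\Sigma$ positive definite. The case $l=1$ is the ANOVA model, whose ICC is $\lambda=\sigma_\mu^2/(\sigma_\mu^2+\sigma^2)$. I2C2 replaces the variances by traces. The distance-based ICC uses mean squared distances, and the rank ICC first transforms the data by their marginal distribution function.

### 2.2 Fingerprinting, Rank Sums and Discriminability

For a metric $\delta$, write $\delta_{ii'}=\delta(x_{i1},x_{i'2})$. Let $r_{ii'}$ be the rank of $\delta_{ii'}$ in row $i$, with ties broken by independent uniform variables $\xi_{ii'}$. Define

$$T_{n,k}=\sum_{i=1}^n 1\{r_{ii}\le k\},\qquad F_n=\mathbb P(r_{11}=1).$$

Then $T_{n,1}$ is the number of correct matches and $F_n$ is the fingerprint index. In the absence of ties, discriminability is $D=\mathbb P(\delta_{11}<\delta_{12})=F_2$, and the expected rank sum is an affine function of $D$ [7].

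The representation of $F_n$ as a moment of a conditional probability appears in [7, 8]. Poisson approximations for fingerprinting under the null hypothesis are studied in [9]. For scalar data that are paired by sorting, limits for the number of correct matches were obtained under regularity conditions in [10, 11]. These are the closest precedents for Theorem 2. An example of Bleakley and Ramdas [12] implies that $D$ can fall below the chance level $1/2$, even on the real line.

### 2.3 Information-Based Measures

Reliability has also been defined through the association between latent and observed scores, for instance by rescaled mutual information [13, 14]. That approach requires a fitted latent variable model, and the desiderata in [14] admit many coefficients. The quantity selected below is classical as a measure of association: it is the square of Pearson's contingency coefficient [15, 16] between subject and measurement.

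The closest precedent for Theorem 1 is Chentsov's characterization of the Fisher metric among invariant quadratic forms [17], extended to general sample spaces under continuity assumptions in [18]. We borrow its use of permutations and splitting of cells. The measures considered here need not be quadratic, affine or continuous.

## 3 The Intrinsic ICC as a Repeatability Measure

### 3.1 General Model of Repeated Measurements

Subjects are independent and identically distributed. Subject $i$ has an unobserved property $v_i$. Given $v_i=v$, the measurements $x_{i1},x_{i2}$ are independent with an arbitrary law $P_v$. All spaces are standard Borel. The *marginal law* and the *test-retest law* are

$$\nu=\mathbb E\,P_v,\qquad Q=\mathbb E\,[P_v\otimes P_v].$$

As in [7], *processing* is a possibly random map, applied independently to each measurement.

A *repeatability measure* is a real function $u$ of the test-retest law of data in $\mathbb R^l$, for a fixed $l$. Its domain must contain all laws with bounded support, and may exclude others, for example those without moments. We consider three properties.

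- **(P) Processing.** If $Q'$ is obtained from $Q$ by processing, then $u(Q')\le u(Q)$.
- **(C) Pooling of cohorts.** If the laws $Q_\theta$ have a common marginal law and a common value of $u$, then every mixture $\int Q_\theta\,\pi(d\theta)$ has that value.
- **(D) Dependence on distances.** The value $u(Q)$ is determined by $\nu$ and the joint law of one row $(\delta_{11},\delta_{12},\delta_{13},\dots)$ of the Euclidean distance matrix.

Processing cannot lower the Bayes risk of any task. Hence (P) is necessary if $u$ is never to prefer a pipeline whose Bayes risk is at least as large for every task.

We need only one of (C) and (D). Property (C) is a form of the betweenness axiom of decision theory [19]. It holds for every one-to-one function of an average $\mathbb E\,h_\nu(x_{11},x_{12})$, where the score $h_\nu$ may depend on $\nu$ in any way. This includes all the measures of Sections 2.1 and 2.2, with any metric, kernel or whitening derived from $\nu$. Property (D) covers nonlinear summaries such as median ranks and equal error rates, and indeed every function of the sequence $(F_2,F_3,\dots)$.

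### 3.2 Definition of the Intrinsic ICC

Define the *fingerprint number* $K\in[1,\infty]$ and the *intrinsic ICC* $\lambda^*\in[0,1]$ by

$$K=\sup_{\mathcal A}\ \sum_{A\in\mathcal A,\ \nu(A)>0}\mathbb P(x_{12}\in A\mid x_{11}\in A),\qquad \lambda^*=1-\frac1K,\tag{2}$$

where $\mathcal A$ ranges over finite Borel partitions. Both depend only on $Q$. If $P_v$ has a density $f_v$ with respect to $\nu$ for almost every $v$, then

$$K=\mathbb E\int f_v^2\,d\nu,\tag{3}$$

and otherwise $K=\infty$. Thus $K-1$ is the chi-square information between $v_i$ and $x_{it}$, and $\lambda^*=0$ exactly when the two are independent. Appendix A verifies these facts and the classical identities of the next subsection.

### 3.3 Relationships with the ICC and with Prediction

Under model (1),

$$K=\frac{\det(\Sigma+\Sigma_\mu)}{\det\Sigma}.\tag{4}$$

In particular $K=1/(1-\lambda)$ and $\lambda^*=\lambda$ under the ANOVA model.

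In general, let $Y_1,Y_2,\dots$ be any orthonormal basis of the mean-zero, square-integrable functions of $v$. One may think of it as a complete battery of uncorrelated traits. Let $R_j^2$ be the variance of $Y_j$ explained by the best predictor from one measurement. Then (compare [20])

$$\sum_j R_j^2=K-1.\tag{5}$$

So a pipeline that is at least as accurate as another for every task has at least as large a value of $\lambda^*$.

### 3.4 Uniqueness

**Theorem 1 (Uniqueness of the intrinsic ICC).** *Let $u$ satisfy (P). Suppose that $u$ satisfies (C), or that $l\ge2$ and $u$ satisfies (D).*

*(a) If $K(Q)<K(Q')$, then $u(Q)\le u(Q')$.*

*(b) There is a non-decreasing function $\phi$ on $[1,\infty)$ such that $u(Q)=\phi(K(Q))$ whenever $K(Q)$ is finite and is a continuity point of $\phi$. Under (C), this holds whenever $K(Q)$ is finite.*

*(c) Suppose also that $u\le1$, and that $u$ equals the ICC for every ANOVA model placed on the first coordinate axis. Then $u=\lambda^*$ on its whole domain.*

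*Conversely, $\lambda^*$ satisfies (P), (C), (D) and the conditions in (c).*

The proof is in Appendix B. It averages an arbitrary model over a large group without changing $u$. The averaged model is then placed between two models with finitely many outcomes and nearly the same $K$. Since $u$ may be discontinuous, these comparisons must be exact, and for this we use a theorem on Fourier coefficients of bounded functions.

Three examples show the role of the hypotheses.

- I2C2 extends the ICC and satisfies (C) and (D), but not (P).
- The maximal correlation of the two replicates extends the ICC and satisfies (P), but neither (C) nor, for $l\ge2$, (D).
- The rescaled mutual information $1-e^{-2I(v;x)}$ extends the ICC and respects both processing and pooling. It is not determined by the test-retest law.

Each negative assertion follows from Theorem 1, because each of these measures differs from $\lambda^*$.

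### 3.5 Relation with Fingerprinting

Definition (2) involves no metric. Nevertheless, $K$ can be read from the smallest within-subject ranks.

**Theorem 2 (Limit of fingerprinting).** *Consider any model on $\mathbb R^l$, and let $\delta$ be induced by any norm. As $n\to\infty$:*

*(a) If $k/n\to0$, then $\mathbb E\,T_{n,k}/k\to K$. In particular $nF_n\to K$.*

*(b) If $k$ is fixed and $K<\infty$, then $T_{n,k}$ converges in law to $\mathrm{Poisson}(kK)$.*

*(c) If $k\to\infty$ and $k/n\to0$, then $T_{n,k}/k\to K$ in probability. Hence*

$$\hat\lambda^*=1-\frac{k}{\max(T_{n,k},k)}$$

*is a consistent estimator of $\lambda^*$.*

Parts (a) and (c) include the case $K=\infty$. No densities, moments or smoothness are assumed. The proof is in Appendix C.

Combining (a) with (4) links the fingerprint index to the ICC:

$$\lambda=1-\lim_{n\to\infty}\frac1{nF_n}\quad\text{under the ANOVA model.}$$

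Discriminability is the first term of the sequence $(F_n)$. By Theorem 1, a summary of that sequence which respects processing must be monotone in $\lim nF_n$.

## 4 Permutation Tests and Confidence Bounds

Following [7], consider testing $H_0: x_{it}\perp v_i$ against all alternatives. Compute $T_{n,k}$ and compare it with its values under all permutations of the columns of the rank matrix, rejecting for large values.

For a confidence bound, let $S_n$ count the subjects $i$ for which $\delta_{ii}$ is the strict minimum of both row $i$ and column $i$. These subjects are identified correctly in both directions.

**Theorem 3 (Inference).** *(a) In the setting of Theorem 2(c), the permutation test at level $\alpha\in(0,1)$ is valid, and its power tends to one under every alternative.*

*(b) For any model on any standard Borel space, any measurable dissimilarity $\delta$, and $1\le p\le n$,*

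$$\mathbb E\binom{S_n}{p}\le K^p.$$

*Consequently, with probability at least $1-\alpha$,*

$$K\ \ge\ \max_{1\le p\le n}\left\{\alpha\binom{S_n}{p}\right\}^{1/p}.\tag{6}$$

The proof is in Appendix D. Part (b) applies, for example, to connectivity matrices compared by correlation distance.

## 5 Numerical Examples

The following values are computed from the formulas above.

**ANOVA and MANOVA.** The univariate Gaussian benchmark of [7] has $\sigma^2=5$ and $\sigma_\mu^2=3$. The number of correct matches is then asymptotically Poisson with mean $1.6$. In their ten-dimensional benchmark, $\Sigma_\mu=0.6\,\Sigma$. I2C2 remains $0.375$, whereas $K=1.6^{10}\approx110$ and $\lambda^*\approx0.991$.

**An uninformative coordinate.** Fix $n$ and take an ANOVA measurement with ICC close to one. Append an independent Gaussian noise coordinate. As its variance grows, I2C2 tends to $0$, $D$ tends to $1/2$, and $F_n$ tends to $1/n$. No Bayes risk changes, and neither does $\lambda^*$.

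**A high-dimensional study.** Suppose that 100 subjects are identified in both directions. With $\alpha=0.05$ and $p=4$, bound (6) gives $K\ge21$ and $\lambda^*\ge0.95$, whatever the dimension.

## 6 Discussion

Among test-retest measures that are stable under pooling or are based on distances, only $\lambda^*$ both extends the ICC and respects processing. Fingerprinting estimates it consistently. The result also shows which desirable properties cannot be combined with these.

1. **Robustness.** A measure as in Theorem 1 that is continuous in total variation is constant on $\{K<\infty\}$ (Appendix B.5). As with the ICC, a small group of very distinctive subjects can make $\lambda^*$ large. A related conflict for dependence measures is shown in [21].
2. **Full marks for noise-free data.** A noise-free measurement with $m$ categories has $\lambda^*=1-1/m$. The measure reflects how finely subjects are resolved.
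3. **Rewarding denoising.** Under (P), processed data never outscore the raw data. Discriminability and I2C2 do reward denoising, which can be useful when a particular metric will be used downstream. Their rankings then depend on that metric.

Our model assumes identically distributed sessions, so batch effects are not covered. Theorem 2 gives no rate, and since $T_{n,k}\le n$, accurate estimation requires $n/k$ to be at least of order $K$. Finally, Theorem 1 concerns functions of the law of two replicates. This includes averages over pairs of sessions, such as discriminability, but not measures that use three or more replicates jointly.

## Appendix A. Properties of the Fingerprint Number

The sum in (2) equals $\mathbb E\sum_A P_v(A)^2/\nu(A)$. For almost every $v$, the inner sum is at most $1+\chi^2(P_v\|\nu)$. By martingale convergence, it increases to that value along any refining sequence of finite partitions that generates the Borel sets. Monotone convergence gives (3), and shows that (2) is the increasing limit along any such sequence.

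The data processing inequality for $\chi^2$ now gives (P). For fixed $\nu$ the sum in (2) is linear in $Q$. Monotone convergence therefore gives $K(\int Q_\theta\,d\pi)=\int K(Q_\theta)\,d\pi$, which implies (C). Property (D) follows from Theorem 2(a), whose proof does not use Theorem 1.

To prove (4), take $\mu=0$ and let $p$ and $q$ be the Lebesgue densities of $\nu$ and $Q$. By (3), $K=\int q(x,x)/p(x)\,dx$. Given $x_{11}=x$, the law of $x_{12}$ is normal with mean $Bx$, where $B=\Sigma_\mu(\Sigma+\Sigma_\mu)^{-1}$, and with covariance not depending on $x$. The integrand is thus a centered normal density evaluated at $(I-B)x$. Its integral is $1/\det(I-B)$, which is (4).

To prove (5), set $Y_0=1$. For a finite partition $\mathcal A$ of the measurement space, Parseval's identity gives

$$\sum_{j\ge0}\big\|\mathbb E[Y_j\mid\mathcal A]\big\|_2^2=\sum_A\sum_{j\ge0}\frac{(\mathbb E[Y_jP_v(A)])^2}{\nu(A)}=\sum_A\frac{\mathbb E\,P_v(A)^2}{\nu(A)}.$$

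Take increasing limits along a generating sequence.

## Appendix B. Uniqueness of the Intrinsic ICC

Throughout, $u$ satisfies the hypotheses of Theorem 1, and $m\ge2$ is a power of two.

### B.1 Reduction to circles

A Borel injection between standard Borel spaces has a Borel image and a Borel inverse on that image [22, §15]. We may therefore define $u$ for a model on any standard Borel space by injecting the space into a bounded subset of $\mathbb R^l$. By (P), the value does not depend on the injection and agrees with the original $u$. Property (P) carries over, as does (C) when it is assumed.

Appending an independent uniform variable to each measurement is reversible, and makes the marginal law atomless. By the isomorphism theorem [22, Theorem 17.41], any model therefore has the same $u$ and $K$ as a model on $[0,1)$ with uniform marginal law.

Fix such a version. Cut $[0,1)$ into $m$ equal intervals and identify each with the circle $\mathbb T=\mathbb R/\mathbb Z$. This gives a model on $\Omega_m=\{1,\dots,m\}\times\mathbb T$ with uniform marginal law. Let $K_m$ be the sum in (2) for the partition into circles. By Appendix A, $K_m\uparrow K$.

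### B.2 Symmetrization

For a law $Q$ on $\Omega_m$ with uniform marginal law, define $\bar Q$ as follows. For each subject, rotate the $m$ circles by independent uniform angles, and then permute the circles uniformly at random. Apply the same transformation to both measurements of that subject.

**Lemma B.1 (Symmetrization preserves repeatability).** $u(\bar Q)=u(Q)$.

*Proof.* Each fixed transformation preserves the marginal law and, by (P), preserves $u$. Under (C) the lemma follows at once.

Assume (D) and $l\ge2$. Consider a model in $\mathbb R^l$. Apply an orthogonal map $O_i$ to both measurements of subject $i$, where the $O_i$ are i.i.d., independent of the data, and each preserves $\nu$. The first row of distances becomes $(\|x_{11}-O_1^{-1}O_ix_{i2}\|)_{i\ge1}$. Its first entry is unchanged. The points $O_1^{-1}O_ix_{i2}$, $i\ge2$, are still i.i.d. with law $\nu$ and independent of subject 1. So this operation preserves $u$. We use it in two ways.

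*Rotations.* For $\sigma\in\{\pm1\}^m$, embed $\Omega_m$ in the first two coordinates by $(j,z)\mapsto je^{2\pi\mathrm i\sigma_jz}$. The marginal law is invariant under rotations of this plane. Hence $u$ is preserved by the random map $(j,z)\mapsto(j,z+\sigma_j\theta)$, with $\theta$ uniform.

Apply this successively with $m$ linearly independent sign vectors $\sigma^{(1)},\dots,\sigma^{(m)}$. The total rotation $\sum_a\theta_a\sigma^{(a)}$ is uniform on $\mathbb T^m$. Indeed, every nonzero integer vector has a nonzero inner product with some $\sigma^{(a)}$, so all nontrivial Fourier coefficients vanish. The resulting law $Q'$ is invariant under $\mathbb T^m$, and $u(Q')=u(Q)$.

*Permutations.* Let $\tau$ be a transposition of two circles. The map $\iota(j,z)=(\tau j,z+\tfrac12)$ is a measure-preserving involution. Embed $\Omega_m$ in the first axis by sending $(j,z)$ to $j+z$ and $\iota(j,z)$ to $-(j+z)$, for $0\le z<\tfrac12$. Then $\iota$ becomes $x\mapsto-x$. So applying $\iota$ to each subject with any fixed probability preserves $u$. On $\mathbb T^m$-invariant laws, $\iota$ acts as $\tau$, and the result is again $\mathbb T^m$-invariant.

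It remains to write a uniform permutation as a finite product of independent random swaps of this kind (see [23]). Apply $(m\;1),(m\;2),\dots,(m\;\,m-1)$ in order, with probabilities $\frac1m,\frac1{m-1},\dots,\frac12$. This sends $m$ to a uniform position. Preceding it by an independent uniform permutation of $\{1,\dots,m-1\}$ gives a uniform permutation. Induction on the number of symbols completes the proof. ∎

We now compute $\bar Q$ when $K<\infty$. Let $\hat f_v(j,k)$ be the $k$-th Fourier coefficient of $f_v(j,\cdot)$, and put

$$c=\frac1m\sum_j\mathbb E\,\hat f_v(j,0)^2,\qquad a_k=\frac2m\sum_j\mathbb E\,|\hat f_v(j,k)|^2\quad(k\ge1).\tag{7}$$

Then $c=K_m$, and $c+\sum_ka_k=K$ by Parseval's identity. With respect to the uniform product measure, $\bar Q$ has density

$$\begin{cases}c+\sum_{k\ge1}a_k\cos2\pi k(z-z'),&j=j',\\[2pt] (m-c)/(m-1),&j\ne j'.\end{cases}\tag{8}$$

The first line is the averaged autocorrelation of $f_v(j,\cdot)$. The second is constant by symmetry, and its value is fixed by the total mass. We write $N_m(c,a)$ for the law (8).

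### B.3 Finite models and the lower bound

Call a subject *null* if $P_v$ is uniform on $\Omega_m$. Call it *localized* if $P_v$ is uniform on one circle, chosen uniformly at random. For $1\le c\le m$, put

$$q=\frac{c-1}{m-1}.$$

A population in which a fraction $q$ is localized and the rest is null has law $N_m(c,0)$.

**Lemma B.2 (Finite models).** *There is a non-decreasing $\phi$ on $[1,\infty)$ with the following properties.*

*(i) If all $f_v$ are constant on each cell of a partition into $m$ cells of equal $\nu$-mass, then $u(Q)=\phi(K(Q))$.*

*(ii) For every model, $u(Q)\ge\phi(K_m)$ for all $m$.*

*Proof.* Set $\phi(c)=u(N_m(c,0))$ for any $m\ge c$. Cutting each circle in half gives a model on $\Omega_{2m}$ whose symmetrization is $N_{2m}(c,0)$. By Lemma B.1, the definition does not depend on $m$.

Keeping each measurement with probability $\beta$, and otherwise replacing it by a uniform draw, turns $N_m(c,0)$ into $N_m(1+\beta^2(c-1),0)$. So $\phi$ is non-decreasing by (P).

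In (i), replace each measurement by its cell label and an independent uniform point of $\mathbb T$. Drawing from $\nu$ conditioned on the cell recovers $Q$, so $u$ is unchanged. The new model has symmetrization $N_m(K,0)$.

For (ii), replace the coordinate $z$ by an independent uniform variable, and apply (P) and (i). ∎

### B.4 The upper bound

We use the theorem of de Leeuw, Kahane and Katznelson [24]: there is an absolute constant $C$ such that, for every nonnegative $\gamma\in\ell^2(\mathbb Z)$, some continuous $G:\mathbb T\to\mathbb C$ satisfies $\|G\|_\infty\le C\|\gamma\|_2$ and $|\hat G(k)|\ge\gamma_k$ for all $k$.

**Lemma B.3 (Domination by a finite model).** *If $K(Q)<c'<\infty$, then $u(Q)\le\phi(c')$.*

*Proof.* With $c$ and $a$ as in (7), put $\eta=\sum_ka_k=K-K_m$ and $w=8C^2\eta$. Both $q$ and $\eta$ tend to zero as $m\to\infty$. Fix $m$ such that $q+4w\le1$ and $c+w\le c'$. By Lemma B.1, $u(Q)=u(N_m(c,a))$. If $\eta=0$ this equals $\phi(c)$, so assume $\eta>0$.

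*Step 1: a finite model generates coefficients $b\ge a$.* Take $\gamma_k=\sqrt{a_k}$ for $k\ge1$, and $\gamma_k=0$ otherwise. Let $h'$ and $h''$ be the real and imaginary parts of $(G-\hat G(0))/(2C\sqrt\eta)$. They have mean zero and are bounded by one in absolute value. For $k\ge1$,

$$b_k:=w\big(|\hat h'(k)|^2+|\hat h''(k)|^2\big)\ \ge\ \frac{w\,|\hat G(k)|^2}{8C^2\eta}\ \ge\ a_k.$$

Since $h'$ and $h''$ are real, Parseval's identity gives $\sum_{k\ge1}b_k\le w$. Set $h_j=h'$ for $j\le m/2$ and $h_j=h''$ for $j>m/2$.

Consider measurements $(j,\varepsilon)\in\{1,\dots,m\}\times\{\pm1\}$ on the following population. A fraction $q$ of subjects has a fixed $j$, and a further fraction $w$ has a fixed $\varepsilon$. The fixed values are uniform across subjects. All other coordinates are drawn uniformly at each measurement. The marginal law is uniform, and the fingerprint number is

$$qm+2w+(1-q-w)=c+w.$$

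By Lemma B.2(i), this model has $u=\phi(c+w)$.

Process $(j,\varepsilon)$ into $(j,z)$, where $z$ has density $1+\varepsilon h_j(z)$. Subjects with a fixed $j$ become localized, those with a fixed $\varepsilon$ have density $1+\varepsilon h_j(z)$, and the rest become null. The marginal law is uniform, and by (7) the symmetrization is $N_m(c,b)$. Hence

$$u(N_m(c,b))\le\phi(c+w).\tag{9}$$

*Step 2: the excess $b-a$ can be erased.* Consider a second population on $\Omega_m$. Each sign below is uniform across subjects.

- A fraction $q$ is localized.
- For each $k\ge1$, a fraction $4a_k$ has density $1\pm\cos2\pi kz$ on the first $m/2$ circles and $1$ on the others.
- For each $k\ge1$, a fraction $4(b_k-a_k)$ has density $1\pm\cos2\pi kz$ on the last $m/2$ circles and $1$ on the others.
- The remaining subjects are null.

This is possible because $q+4\sum_kb_k\le1$. The marginal law is uniform, and by (7) the symmetrization is $N_m(c,b)$.

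Now redraw $z$ uniformly whenever $j>m/2$. This makes the third group null and leaves the others unchanged, so the symmetrization becomes $N_m(c,a)$. By (P), Lemma B.1 and (9),

$$u(Q)=u(N_m(c,a))\le u(N_m(c,b))\le\phi(c+w)\le\phi(c').\qquad∎$$

### B.5 Proof of Theorem 1

**(a)** Choose $c'$ with $K(Q)<c'<K(Q')$. Lemmas B.3 and B.2(ii) give $u(Q)\le\phi(c')\le u(Q')$.

**(b)** The same lemmas give $\phi(K_m)\le u(Q)\le\phi(c')$ for all $m$ and all $c'>K$. This proves the claim at continuity points.

Now assume (C) and $K<\infty$. Fix $m$ with $q+\eta\le1$. As before, we may assume $\eta>0$. Identify $\mathbb T$, as a measure space, with the compact group $\{\pm1\}^{\mathbb N}$. Symmetrize using translations of this group in place of rotations. By (P) and (C), $u$ is unchanged.

The characters $\chi$ of this group take the values $\pm1$. The first line of (8) becomes $c+\sum_{\chi\ne1}a_\chi\chi(z)\chi(z')$, where $a_\chi\ge0$ and $\sum a_\chi=\eta$. The symmetrized law is therefore the mixture $\sum_\chi(a_\chi/\eta)Q_\chi$, where $Q_\chi$ has first line $c+\eta\chi(z)\chi(z')$ and the same second line.

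Each $Q_\chi$ is a test-retest law with uniform marginal law. To realize it, let a fraction $q$ of subjects be localized. Let a fraction $\eta$ have density $1+\varepsilon_j\chi(z)$, with independent uniform signs $\varepsilon_1,\dots,\varepsilon_m$, and let the rest be null. These densities are constant on the $2m$ equal cells determined by $(j,\chi(z))$, and $K(Q_\chi)=c+\eta=K$. Lemma B.2(i) gives $u(Q_\chi)=\phi(K)$ for every $\chi$. By (C), $u(Q)=\phi(K)$.

**(c)** By (4), ANOVA models take every value of $K$ in $[1,\infty)$, and on them $u=1-1/K$. If $1<K(Q)<\infty$, part (a) squeezes $u(Q)$ between such values. If $K(Q)=\infty$, part (a) gives $u(Q)\ge1$, so $u(Q)=1$. If $K(Q)=1$, then $Q$ is a product law. Any two product laws are obtained from each other by processing, so $u(Q)=0$.

The converse was shown in Appendix A. ∎

Finally, we verify the claim on robustness in Section 6. Viewed on $[0,1)$, the law $N_m(c,0)$ is within total variation distance $q$ of the uniform product law, and $q\to0$ as $m\to\infty$. Continuity forces $\phi(c)=\phi(1)$ for all $c$, and part (b) applies.

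## Appendix C. Convergence of the Fingerprint Count

Write $B(x,\rho)$ and $B^\circ(x,\rho)$ for closed and open balls. We use two consequences of the Besicovitch covering theorem [25, Chapter 2], which holds for every norm on $\mathbb R^l$ [26, §2.8]. Their use in nearest neighbor problems follows [27]. Let $P$ and $\nu$ be probability measures.

- For $P$-almost every $x$, the ratio $P(B(x,\rho))/\nu(B(x,\rho))$ converges as $\rho\downarrow0$. The limit is the Radon–Nikodym density on the absolutely continuous part of $P$, and is $\infty$ on the singular part.
- If $P=f\nu$, the supremum of this ratio over $\rho>0$ has $L^2(\nu)$ norm at most $C_0\|f\|_{L^2(\nu)}$, where $C_0$ depends only on the normed space.

For $P=P_v$, denote the limit by $f_v(x)$ and the supremum by $M_v(x)\ge1$. In all cases $K=\mathbb E f_{v_1}(x_{11})$. If $K<\infty$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,M_{v_1}(x_{11})=\mathbb E\int M_vf_v\,d\nu\le C_0K.\tag{10}$$

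Define the population rank of the retest measurement by

$$U_i=(1-\xi_{ii})\,\nu(B^\circ(x_{i1},\delta_{ii}))+\xi_{ii}\,\nu(B(x_{i1},\delta_{ii})).$$

The $U_i$ are i.i.d. Given subject $i$ and $\xi_{ii}$, the variable $r_{ii}-1$ is $\mathrm{Binomial}(n-1,U_i)$. Let $H$ be the distribution function of $U_1$, and let $H_{v,x}$ be its conditional version given $v_1=v$ and $x_{11}=x$.

**Lemma C.1 (Density of small ranks).** *For almost every $(v,x)$, we have $H_{v,x}(\epsilon)\le M_v(x)\epsilon$ for all $\epsilon>0$, and $H_{v,x}(\epsilon)/\epsilon\to f_v(x)$ as $\epsilon\downarrow0$. Moreover $H(\epsilon)/\epsilon\to K$, and this ratio is bounded if $K<\infty$.*

*Proof.* Almost surely $x$ lies in the support of $\nu$. For $0<\epsilon<1$, let $\rho=\inf\{\rho'\ge0:\nu(B(x,\rho'))>\epsilon\}$. Then $\rho\to0$ as $\epsilon\downarrow0$. Write

$$\epsilon=(1-\theta)\,\nu(B^\circ(x,\rho))+\theta\,\nu(B(x,\rho)),\qquad\theta\in[0,1],$$

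taking $\theta=1$ if the two masses agree. The event $U_1\le\epsilon$ holds if $\delta_{11}<\rho$ and fails if $\delta_{11}>\rho$. It has conditional probability $\theta$ if $\delta_{11}=\rho$. Hence

$$H_{v,x}(\epsilon)=(1-\theta)\,P_v(B^\circ(x,\rho))+\theta\,P_v(B(x,\rho)).$$

If $\rho>0$, then $H_{v,x}(\epsilon)/\epsilon$ lies between the mass ratios of the open and the closed ball. The open-ball ratio is a limit of closed-ball ratios. If $\rho=0$, then $x$ is an atom of $\nu$ and $H_{v,x}(\epsilon)/\epsilon=f_v(x)$. This proves the conditional statements.

The statements about $H$ follow from dominated convergence and (10) when $K<\infty$, and from Fatou's lemma when $K=\infty$. ∎

**Proof of Theorem 2(a).** Let $W\sim\mathrm{Beta}(k,n-k)$ be independent of $U_1$. It is distributed as the $k$-th smallest of $n-1$ uniform variables, so

$$(U_1,1\{r_{11}\le k\})\overset d=(U_1,1\{U_1\le W\}).\tag{11}$$

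Since $\mathbb EW=k/n$,

$$\frac{\mathbb E\,T_{n,k}}k=\frac{\mathbb E\,H(W)}{\mathbb E\,W}=\mathbb E\,\frac{H(W')}{W'},\qquad W'\sim\mathrm{Beta}(k+1,n-k).$$

As $W'\to0$ in probability, Lemma C.1 gives the limit $K$, by bounded convergence or by Fatou's lemma. ∎

**Proof of Theorem 2(b).** Fix $p\ge1$ and let $E$ be the event that $r_{ii}\le k$ for all $i\le p$. The $p$-th factorial moment of $T_{n,k}$ is $n(n-1)\cdots(n-p+1)\,\mathbb P(E)$. By the method of moments, it suffices to show that $n^p\,\mathbb P(E)\to(kK)^p$.

Let $\zeta=(v_i,x_{i1})_{i\le p}$, and let $\mathcal F$ be generated by $\zeta$ and $(x_{i2},\xi_{ii})_{i\le p}$. Write $f_i=f_{v_i}(x_{i1})$ and $M_i=M_{v_i}(x_{i1})$. Given $\zeta$, the variables $U_1,\dots,U_p$ are independent.

*Domination.* Given $\mathcal F$, the number $N_i$ of subjects $i'>p$ that precede $i$ in row $i$ is $\mathrm{Binomial}(n-p,U_i)$. For $n\ge2p$,

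$$\mathbb P(N_i<k\mid\mathcal F)\le2^k\,\mathbb E[2^{-N_i}\mid\mathcal F]\le2^ke^{-nU_i/4}.$$

Bounding a minimum by a geometric mean gives $\mathbb P(E\mid\mathcal F)\le2^k\prod_ie^{-nU_i/(4p)}$. Lemma C.1 gives $n\,\mathbb E[e^{-\beta nU_i}\mid\zeta]\le M_i/\beta$ for $\beta>0$. Therefore, for any $L>0$,

$$n^p\,\mathbb P(E\mid\zeta)\le2^k(4p)^p\prod_iM_i,\tag{12}$$

$$n^p\,\mathbb P\big(E,\ \max_{i\le p}nU_i>L\mid\zeta\big)\le e^{-L/(8p)}\,2^k(8p)^p\prod_iM_i.\tag{13}$$

The product $\prod_iM_i$ is integrable, by independence and (10).

*Pointwise limit.* Almost surely the points $x_{i1}$ lie in the support of $\nu$, and two of them coincide only at an atom. Fix such a $\zeta$ and work on the event $\max_{i\le p}nU_i\le L$. There $\delta_{ii}\to0$ uniformly. If $x_{i1}$ is an atom, then for large $n$ we have $\delta_{ii}=0$ and $\xi_{ii}=O(1/n)$.

Take distinct $i,j\le p$ and large $n$. If $x_{i1}\ne x_{j1}$, then $j$ cannot precede $i$ in row $i$. In that case, no subject $i'>p$ can precede the diagonal entries of both rows. If $x_{i1}=x_{j1}$, the first event has conditional probability $O(1/n)$, and the second has conditional probability $O(n^{-2})$ for each $i'$.

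By the Poisson approximation to the multinomial law, uniformly on our event,

$$\mathbb P(E\mid\mathcal F)=\prod_{i\le p}\psi(nU_i)+o(1),\qquad\psi(y)=\mathbb P(\mathrm{Poisson}(y)<k).$$

By Lemma C.1, $n$ times the conditional law of $nU_i$ converges weakly on $[0,L]$ to $f_i$ times Lebesgue measure. Hence

$$n^p\,\mathbb P\big(E,\ \max_{i\le p}nU_i\le L\mid\zeta\big)\to\prod_{i\le p}\Big(f_i\int_0^L\psi(y)\,dy\Big).$$

Let $L\to\infty$, using (13) and $\int_0^\infty\psi=k$. This gives $n^p\,\mathbb P(E\mid\zeta)\to\prod_i(kf_i)$. Dominated convergence with (12) yields $n^p\,\mathbb P(E)\to(kK)^p$. ∎

**Proof of Theorem 2(c).** Here $nW/k\to1$ in probability.

Suppose that $K<\infty$, and let $T'=\#\{i:U_i\le k/n\}$. This count is binomial with mean $(K+o(1))k$, so $T'/k\to K$ in probability. The nonnegative variable $nH(W)/k$ tends to $K$ in probability, and its mean tends to $K$ by (a). It therefore converges in $L^1$. By (11),

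$$\frac{\mathbb E|T_{n,k}-T'|}{k}\le\frac nk\,\mathbb E\,|H(W)-H(k/n)|\to0.$$

Suppose that $K=\infty$, and let $T''=\#\{i:U_i\le k/(2n)\}$. Then $\mathbb ET''/k\to\infty$, and $T''/\mathbb ET''\to1$ in probability. By (11), the expected number of these subjects with $r_{ii}>k$ is at most

$$\mathbb ET''\cdot\mathbb P\big(W\le k/(2n)\big)=o(\mathbb ET'').$$

Hence $T_{n,k}/k\to\infty$ in probability. ∎

## Appendix D. Validity of the Test and the Confidence Bound

**Proof of Theorem 3(a).** Under $H_0$ all measurements are i.i.d., so the columns of the rank matrix are exchangeable and the test is valid.

The matrix $(1\{r_{ii'}\le k\})$ has exactly $k$ ones in each row. Given the data, the permuted statistic therefore has mean $k$. By Hoeffding's formula [28], its variance is $1/(n-1)$ times the sum of squares of the doubly centered matrix. This is at most $nk/(n-1)\le2k$. When $T_{n,k}>k$, Chebyshev's inequality bounds the permutation $p$-value by $2k/(T_{n,k}-k)^2$. Under any alternative $K>1$, so this bound tends to zero in probability by Theorem 2(c). ∎

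**Proof of Theorem 3(b).** Assume $K<\infty$, and condition on subjects $p+1,\dots,n$. Let $Z$ be the conditional probability that a new subject's pair $(x,y)$ satisfies both

$$\delta(x,y)<\min_{j>p}\delta(x,x_{j2})\qquad\text{and}\qquad\delta(x,y)<\min_{j>p}\delta(x_{j1},y),$$

where an empty minimum is $\infty$. Then $\mathbb E\binom{S_n}p\le\binom np\,\mathbb EZ^p$.

Let $A_1(x)$ be the $\nu$-measure of the set of $y$ satisfying the first inequality. Let $A_2(y)$ be that of the set of $x$ satisfying the second. Put $\ell(x)=\mathbb Ef_v(x)^2$, so that $\int\ell\,d\nu=K$. From $2f_v(x)f_v(y)\le f_v(x)^2+f_v(y)^2$ we obtain

$$Z\le\int\frac{A_1+A_2}2\,\ell\,d\nu.$$

For fixed $x$, $\mathbb EA_1(x)^p$ is the probability that $p$ specified draws, out of $n$ i.i.d. draws from $\nu$, are all strictly closer to $x$ than the rest. By exchangeability it is at most $1/\binom np$. The same holds for $A_2$. Jensen's inequality for the probability measure $\ell\,d\nu/K$ gives $\mathbb EZ^p\le K^p/\binom np$, which proves the moment bound.

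For (6), let $s_0$ be the least integer $s\ge1$ such that $\alpha\binom sp>K^p$ for some $1\le p\le n$, and fix such a $p$. The bound fails exactly when $S_n\ge s_0$. By Markov's inequality,

$$\mathbb P(S_n\ge s_0)\le K^p\Big/\binom{s_0}p<\alpha.\qquad∎$$
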